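# Exact discovery of contrast subspaces in smoothed subexponential time

Claude

*Autonomous unpublished manuscript*

**Abstract** A contrast subspace of a query object is a set of attributes that maximizes the ratio of the object's kernel density estimates in two classes. The ratio is not monotonic, and known exact methods may examine all $2^d$ subspaces. We show that measurement noise makes exhaustive search unnecessary. Consider Gaussian kernels with Silverman's bandwidths and data in $[0,1]^d$, with at most $n$ objects per class and marginal variances bounded below by a constant. Suppose that the values in the target class are independent, with arbitrary densities bounded by $\phi$. Then, for any fixed query and second class, the exact top-$k$ contrast subspaces can be found in expected time $(knd)^{O(1)}2^{O(K)}$, where
$$K=\min\{d,\ (\phi d)^{4/5}\ln^{1/5}(4knd)\}.$$
Under the randomized Gap Exponential Time Hypothesis, time $2^{\Omega(K)}$ is necessary for $k=1$, provided that $\phi$ exceeds a constant and $d^{10}\le n\le 2^{o(d)}$. In this range the exponent $4/5$ is therefore optimal. The method also finds a subspace of best density rank for a noisy query in an arbitrary bounded data set, given fixed and comparable bandwidths.

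**Keywords** Contrast subspace · Outlying aspect · Kernel density estimation · Smoothed analysis

## 1 Introduction

Suppose that an engineer is examining a faulty turbine. She has readings from many sensors, and past records of two kinds of failure. She asks, "Which sensors make this case look like a bearing failure and unlike a blade failure?" Duan et al. [10] formalized such questions as *contrast subspace mining*. Among the subspaces where a query is sufficiently likely in a target class, one seeks those with the largest likelihood ratio against the other class.

Duan et al. proved a fixed-bandwidth version of the problem hard and designed a pruning method, CSMiner, whose time bound is that of exhaustive search. This leaves the main algorithmic question open. Can the best subspaces be found, with certainty, without exponential search? Worst-case hardness need not settle the engineer's case, because each of her readings carries a small random error. We answer the question for such data.

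*Challenges:* First, the score is not monotonic. It is a ratio of sums of exponentials, with bandwidths that change with the subspace. Second, every reference object acts as a separate criterion, whereas the usual smoothed bounds are useful only for a few criteria. Third, a matching lower bound needs a reduction that survives noise in every reference value.

*Our contributions:* We treat the objective of [10] as it is, including its bandwidth rule and likelihood threshold.

- We restore monotonicity. For bounded data with variances bounded below, every top-$k$ subspace of at least logarithmic dimensionality is close to a *root* determined by a short list of reference objects. The measure of closeness only grows as we move away from the root (Lemma 2 and Theorem 2).
- We obtain an algorithm that is exact on all such data. If the target class is noisy, its expected time is $(knd)^{O(1)}2^{O(K)}$ (Theorem 3). To our knowledge, this is the first subexponential bound for the problem.
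- We prove a matching bound $2^{\Omega(K)}$ under Gap-ETH, for $\phi$ above a constant and $d^{10}\le n\le 2^{o(d)}$. It holds even if both classes are noisy (Theorem 1). In this range, subexponential mining is possible exactly when the noise width $1/\phi$ is of larger order than $(\ln n/d)^{1/4}$.
- We extend the upper bound to finding an outlying aspect [9] of a noisy query, with fixed and comparable bandwidths (Theorem 4).

The exponent has a short explanation. A list of $r$ reference objects costs $r\ln n$ in the exponent to guess. It gives each attribute a price, accurate to about $r^{-1/2}$, which is compared with a noisy squared distance. A square falls in a window of that width with probability $O(\phi r^{-1/4})$, so about $\phi d r^{-1/4}$ attributes stay undecided. Balancing the two costs gives $K$.

The results are asymptotic. The constants are large, and we report no experiments.

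*Organization:* Section 2 discusses earlier work. Section 3 defines the model and proves the lower bound. Section 4 develops the algorithm, Sect. 5 applies it to outlying aspects, and Sect. 6 concludes.

## 2 Related work

Our study draws on subspace mining, smoothed analysis and sparse approximation.

CSMiner [10] discards a subtree of subspaces only when none of them can reach the likelihood threshold. It therefore visits every subspace that does reach it, and there may be exponentially many, with or without noise. Outlying aspect mining [9] has been approached by pruned enumeration and by beam search [21], which need not return the optimum. The survey [18] lists the cost of subspace search as an open challenge.

Smoothed analysis is due to Spielman and Teng [20]. We use the bounded-density model of Beier and Vöcking [2]. The bounds of [4, 14] on the number of Pareto optima for $n$ perturbed linear objectives contain a factor $d^{2n}$, which exceeds $2^d$ when $n\ge d$. In our bound, $n$ enters the exponent only through $\ln^{1/5}n$.

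The closest work in technique is that of Dey et al. [6] and Borst et al. [3] on branch-and-bound for random integer programs. We take from them the idea of counting solutions of small reduced cost. Their bounds have the form $d^{\mathrm{poly}(n)}$, or larger, for $n$ random constraints. We allow many arbitrary constraints. To do so, we combine randomized rounding [17] with Maurey's sampling argument [16], which underlies the approximation algorithms of [1, 12]. Here it yields exact answers.

Our lower bound multiplies a gap system of equations by a sign matrix, as Charikar et al. [5] do for discrepancy. The new task is to embed that system in noisy kernel estimates at the largest scale the noise permits.

## 3 Problem formulation and analysis

In this section, we define the problem and the noise model. Then, we establish the lower bound.

### 3.1 Problem definition

Let $D=\{1,\dots,d\}$ with $d\ge2$. A *subspace* is a non-empty set $S\subseteq D$, and $s=|S|$ is its dimensionality. For $a\in\mathbb R^d$, write $a(S)=\sum_{i\in S}a_i$.

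We are given a query $q$ and two classes $O_+,O_-$ in $[0,1]^d$, each with between $2$ and $n$ objects. For an object $o$, let $w_o$ have entries $w_{o,i}=(q_i-o_i)^2$. For a class $O$, let $v$ be its vector of marginal variances, $v_i=|O|^{-1}\sum_{o\in O}(o_i-\bar o_i)^2$. As in [10, 19], define
$$\omega=\left(\frac{4}{(s+2)|O|}\right)^{\frac2{s+4}},\qquad h_S^2=\frac{\omega\, v(S)}s,\qquad L_S(q\mid O)=\frac{\sum_{o\in O}e^{-w_o(S)/(2h_S^2)}}{|O|\,(2\pi h_S^2)^{s/2}}.$$
Signs $+$ and $-$ indicate the class. The *likelihood contrast* is $LC_S=L_S^+/L_S^-$. Given $\delta>0$ and $k$, the task is to find the $k$ subspaces of largest $LC_S$ subject to $L_S^+\ge\delta$.

Put $\ell=\ln(4knd)$ and $\mu(S)=\min_{o\in O}w_o(S)$. Comparing the kernel sum with its largest term gives
$$\ln L_S(q\mid O)=-\frac s2\ln(2\pi h_S^2)-\frac{\mu(S)}{2h_S^2}-\vartheta_S,\qquad 0\le\vartheta_S\le\ell. \tag{1}$$
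The definition of $\omega$ gives
$$1\le 1/\omega\le e^{2\ell/s}. \tag{2}$$

### 3.2 Noisy data

**Definition 1** (*Smooth and regular data*) A random set of objects in $[0,1]^d$ is *$\phi$-smooth* if all its entries are independent and each has a density bounded by $\phi\ge1$. An input is *$\nu$-regular* if every marginal variance of both classes is at least $\nu$.

Each entry may have its own density. For example, an adversary may choose any data set, with any correlations, after which every value receives an independent uniform error of width $1/\phi$. Throughout, $K=\min\{d,(\phi d)^{4/5}\ell^{1/5}\}$, and $\nu\in(0,1]$ is a constant.

Regularity is automatic when $\phi$ is constant and both classes are smooth and of size much larger than $\ln d$. Indeed, two entries differ by at least $1/(4\phi)$ with probability at least $1/2$. A Chernoff bound over disjoint pairs then gives $\nu=\Omega(\phi^{-2})$ with high probability.

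Our upper bounds count real arithmetic operations, including exponentials, as in [10]. Our lower bound concerns ordinary randomized algorithms that read input digits on demand. It holds even for approximate answers, so it does not depend on numerical near-ties.

### 3.3 Complexity analysis

The randomized *Gap Exponential Time Hypothesis* (Gap-ETH) [8, 13] asserts the following for some constants $\epsilon,\epsilon'>0$. Consider 3-CNF formulas with $z$ variables and $O(z)$ clauses. No randomized algorithm of time $2^{\epsilon' z}$ distinguishes, with probability $2/3$, satisfiable formulas from those in which every assignment falsifies an $\epsilon$ fraction of the clauses.

**Definition 2** (*Gap equations (GE)*) Let $\gamma\in(0,1)$ and $\Delta\ge2$ be constants. Given $B\in\{0,1\}^{m\times2m}$ with at most $\Delta$ ones per column, and $b\in\{0,1,2\}^m$, distinguish between two cases.

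- Yes: $By=b$ for some $y\in\{0,1\}^{2m}$.
- No: for every $y\in\mathbb Z_{\ge0}^{2m}$, the vector $b-By$ has at least $\gamma m$ non-zero entries.

**Lemma 1** *Under Gap-ETH, for some $\gamma$ and $\Delta$, GE requires randomized time $2^{\Omega(m)}$.*

*Proof* The expander replacement of [15] bounds the number of occurrences of each variable, keeping linear size and a constant gap. Introduce an unknown for each literal, and require $y_x+y_{\bar x}=1$ for each variable $x$. For a clause of width $j$, require that the unknowns of its negated literals, together with two new unknowns, sum to $j-1$. A satisfying assignment gives a 0/1 solution.

Conversely, take a non-negative integer vector. Each satisfied variable equation defines a truth value; set the other variables arbitrarily. For every falsified clause, its own equation or that of one of its variables fails. Each equation is charged a bounded number of times. □

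**Theorem 1** (Lower bound) *Assume Gap-ETH. There are constants $\alpha,\phi_0>0$ with the following property. Let $k=1$ and fix $0<\delta\le1$. Let $n(d)$ and $\phi(d)$ be computable in time $d^{O(1)}$, with*
$$\phi\ge\phi_0,\qquad d^{10}\le n\le2^{o(d)},\qquad K(d+1)\le2K(d).$$
*No randomized algorithm of time $2^{\alpha K}$ attains at least half the optimal contrast with probability $0.9$ on every input distribution in which both classes are $\phi$-smooth. The hard inputs have $q$ at the center of the cube and are $(1/25)$-regular with probability $1-o(1)$.*

The reduction gives each unknown many interchangeable attributes. On one of them, a noisy target object happens to lie very close to the query, so that attribute can be selected almost for free.

Let $\kappa>0$ be a small constant. Given a GE instance, take the least $d$ with $\kappa K(d)\ge m$, so that $K\le2m/\kappa$. Set
$$\Gamma=\sqrt{m\ell},\quad f=\lceil4\Gamma\rceil,\quad N=\lfloor\sqrt n\rfloor,\quad \eta=\frac1\phi,\quad \beta=\frac{\ln2}6,\quad \theta=\frac1{100\Delta}.$$
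Since $\ell=o(d)$, we have $\ell=o(K)$. Hence $\ell=o(\Gamma)$ and $\Gamma=o(m)$.

We build the data in $[-1,1]^d$ with $q=0$, and apply $x\mapsto(x+1)/2$ at the end. This map preserves contrasts, multiplies $L_S^\pm$ by $2^s$, and doubles the density of each entry.

**Reduction 1** *From GE to contrast subspace mining:*

- *Choose disjoint sets $F,G_1,\dots,G_{2m}\subseteq D$ with $|F|=f$ and $|G_p|=g=\lfloor d/(4m)\rfloor\ge d/(8m)$.*
- *Draw independent uniform vectors $\xi^1,\dots,\xi^N\in\{-1,1\}^m$. Abort if some $|\langle\xi^j,b\rangle|>f$.*
- *Define $a^j_i=(B^{\mathsf T}\xi^j)_p$ for $i\in G_p$, $a^j_i=1-\langle\xi^j,b\rangle/f$ for $i\in F$, and $a_i^j=0$ otherwise. Thus $|a^j_i|\le\Delta$. Let $\bar a$ be the average of the $a^j$.*
- *Put into $O_+$ one object $o^*$ uniform on $[-\eta,\eta]^d$, and $n-1$ objects uniform on $[-1,1]^d$.*
- *For each $j$, put into $O_-$ exactly $\lfloor n/(2N)\rfloor$ objects of type $j$. Entry $i$ of such an object is $\pm(\beta+\theta a^j_i-\eta^2/3)^{1/2}$, with a fair sign, plus an error uniform on $[-\eta,\eta]$.*
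- *Complete $O_-$ to $n$ objects with background objects. Entry $i$ of such an object is uniform on a symmetric interval and has second moment $1/3-\beta-\theta\bar a_i\in[0.2,0.23]$.*

Given the $\xi^j$, all entries are drawn independently. They have mean zero and density at most $\phi/2$, so both classes are $\phi$-smooth after the final map.

*Proof of Theorem 1* Implied constants below do not depend on $\kappa$ or $\phi$. By Hoeffding's inequality, the reduction aborts with probability at most $2Ne^{-2\ell}=o(1)$.

*Step 1: the sign vectors detect violated equations.* Let $y(S)_p=|S\cap G_p|$. Since $a^j$ is non-negative on $F$,
$$a^j(S)\le f-\langle\xi^j,\,b-By(S)\rangle,\quad\text{with equality if }F\subseteq S. \tag{3}$$
We claim that in the No case, with probability $1-o(1)$,
$$\min_j a^j(S)\le f-\gamma'\Gamma\quad\text{for all }S,\qquad\text{where }\gamma'=\sqrt\gamma/12. \tag{4}$$

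Fix $S$. Split the non-zero entries of the integer vector $b-By(S)$ into $t=\lfloor\ell/15\rfloor$ blocks, each of size at least $\gamma m/(2t)$. A randomly signed sum $Z$ has $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality and symmetry, $Z\ge\frac12(\mathbb EZ^2)^{1/2}$ with probability at least $3/32$.

For large $d$ we have $\ell\le1.2\ln n$, so all blocks succeed with probability at least $(3/32)^t\ge n^{-1/5}$. The inner product in (3) is then at least $\sqrt{\gamma mt/8}\ge\gamma'\Gamma$. This fails for every $j$ with probability at most $\exp(-Nn^{-1/5})\le e^{-d^3/2}$. A union bound over $S$ proves (4).

*Step 2: the contrast of large subspaces.* Each type has $\Omega(\sqrt n)$ objects, and $d^2\le n^{1/5}$. By Hoeffding's inequality and a union bound, the following hold for all $i,j$ with probability $1-o(1)$:

- $v_{+,i}=1/3+O(1/d)$ and $v_{-,i}=1/6+O(1/d)$;
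- the average of $o_i^2$ over the objects of type $j$ is within $1/d$ of $\beta+\theta a^j_i$.

The first property gives $(1/25)$-regularity after the final map. Both classes have the same $\omega$, and $1/\omega=1+O(\ell/s)$ for $s\ge\ell$ by (2). Since $\mu_\pm(S)\le s$ and $3\beta=\frac12\ln2$, Eq. (1) yields
$$\ln LC_S=3\big(\mu_-(S)-\beta s\big)-\tfrac32\mu_+(S)+O(\ell)\qquad(s\ge\ell). \tag{5}$$

*Step 3: small subspaces have small contrast.* Let $s<\ell$ and $x_s=8n^{-1/(s+4)}$, so that $x_s^2=O(\omega)$. We claim that, with probability $1-o(1)$, every such $S$ has a background object in $[-x_s,x_s]^S$.

This is trivial if $x_s\ge1$. Otherwise, each of at least $n/2$ background objects lies in the box with probability at least $x_s^s$. For large $d$,
$$nx_s^s=8^sn^{4/(s+4)}\ge s\,e^{s+4\ln n/(s+4)}\ge s\,e^{4\sqrt{\ln n}-4}\ge6s\ln d.$$
The total failure probability is thus at most $\sum_{s\ge1} d^sd^{-3s}=o(1)$. Hence $\mu_-(S)=O(s\omega)$, and (1) gives $\ln LC_S\le O(\ell)$.

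*Step 4: the No case.* A minimum is at most an average, so $\mu_-(S)\le\beta s+\theta\min_ja^j(S)+1$. By (4), (5) and Step 3, for large $d$ every subspace satisfies
$$\ln LC_S\le3\theta f-2\theta\gamma'\Gamma. \tag{6}$$

*Step 5: the Yes case.* Let $y$ be a 0/1 solution. Form $S^*$ from $F$ by adding, for each $p$ with $y_p=1$, the attribute $i\in G_p$ that minimizes $|o_i^*|$. Its size satisfies $\ell\le f\le s\le3m$. By (3), $a^j(S^*)=f$ for all $j$.

The minimum of $g$ independent uniform variables on $[0,\eta]$ has second moment $2\eta^2/((g+1)(g+2))$. Using $m\le\kappa(\phi d)^{4/5}\ell^{1/5}$, we get
$$\mathbb E\,w_{o^*}(S^*)\le\eta^2f+\frac{256\,m^3}{(\phi d)^2}\le\eta^2f+256\,\kappa^{5/2}\,\Gamma.$$
By Markov's inequality, $\mu_+(S^*)=O(\eta^2+\kappa^{5/2})\Gamma$ with probability at least $0.99$.

The set $S^*$ is independent of $O_-$. For a typed object, $w_o(S^*)$ has mean $\beta s+\theta f$, and each of its terms ranges over an interval of length at most $2\eta$. It falls below its mean by $4\eta\Gamma$ with probability at most $e^{-2\ell}$. For a background object, the mean is at least $0.2s$, while $\beta s+\theta f\le0.13s$. It falls below the latter value with probability $e^{-\Omega(s)}=o(1/n)$. Hence, with probability $1-o(1)$,
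$$\mu_-(S^*)\ge\beta s+\theta f-4\eta\Gamma.$$
For $\kappa$ small enough and $\phi_0$ large enough, (5) now gives
$$\ln LC_{S^*}\ge3\theta f-\theta\gamma'\Gamma. \tag{7}$$

After the final map, the target class has $2\pi h_{S^*}^2\le\pi/6+o(1)<e^{-1/2}$. Since $s\ge4\Gamma$, Eq. (1) gives $\ln L^+_{S^*}\ge s/4-O(\mu_+(S^*))-\ell>0$. So $S^*$ meets the threshold $\delta$.

*Step 6: conclusion.* The gap between (6) and (7) tends to infinity. Running the assumed algorithm and evaluating its output therefore decides GE with probability at least $0.89-o(1)$. This takes time $n^{O(1)}2^{O(\alpha K)}=2^{O(\alpha m/\kappa)+o(m)}$, which contradicts Lemma 1 for small $\alpha$. □

By Markov's inequality, the bound extends to the expected time of exact algorithms. For $n=d^{O(1)}$, the ordinary randomized Exponential Time Hypothesis gives the slightly weaker bound $2^{K/\mathrm{polylog}\,d}$. One applies sparsification [11] and the quasilinear PCP theorem [7] before Lemma 1.

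## 4 Mining methods

In this section, we first show that top subspaces have a stability property. Then, we turn stability into a monotonic pruning rule. Last, we bound the running time. Noise is used only in the last step.

### 4.1 Stable subspaces

**Definition 3** (*Stability*) Let $c\in[-1,1]^d$ be a cost vector, $\mathcal A$ a list of vectors in $[-1,1]^d$, and $C>0$. Put $\rho(S,T)=\max_{a\in\mathcal A}|a(S)-a(T)|$. A set $S$ is *stable* if
$$c(S)-c(T)\le C\big(\rho(S,T)+\ell\big)\qquad\text{for all }T\subseteq D.$$

For contrast subspaces we take
$$\mathcal A=\{w_o:o\in O_-\}\cup\{v_+,v_-,\mathbf 1\},\qquad C=80/\nu^2. \tag{8}$$
Say that $T$ *dominates* $S$ if $|T|=|S|$, $L_T^+>L_S^+$ and $LC_T>LC_S$. A subspace dominated by $k$ others is not a top-$k$ answer for any $\delta$, even within its own dimensionality.

**Lemma 2** *Let the input be $\nu$-regular. Suppose that $|S|\ge\ell$ and that fewer than $k$ subspaces dominate $S$. Let $o\in O_+$ be nearest to $q$ in $S$. Then $S$ is stable for $c=w_o$.*

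*Proof* Fix $s=|S|$ and let
$$H(\mu,V)=-\frac s2\ln V-\frac{s\mu}{2\omega V}.$$
By (1), the log-likelihood of an $s$-dimensional subspace $T$ in a class is $H(\mu(T),v(T))-\vartheta_T$ plus a term that does not depend on $T$. By (2), $1\le1/\omega\le e^2$. On the rectangle $0\le\mu\le s$, $\nu s\le V\le s$, we therefore have $\partial H/\partial\mu\le-1/2$, and both partial derivatives are at most $\Lambda=4/\nu^2$ in absolute value.

Let $|T|=s$ and $c(T)\le c(S)$. We have $\mu_+(S)=c(S)$, $\mu_+(T)\le c(T)$ and $|\mu_-(S)-\mu_-(T)|\le\rho(S,T)$. It follows that
$$\ln\frac{L_T^+}{L_S^+}\ge\frac{c(S)-c(T)}2-\Lambda\rho(S,T)-\ell,\qquad \ln\frac{L_T^-}{L_S^-}\le2\Lambda\rho(S,T)+\ell.$$
Thus $T$ dominates $S$ whenever
$$c(S)-c(T)>6\Lambda\rho(S,T)+4\ell. \tag{9}$$

Suppose that $T_1$ violates stability, and let $\rho_1=\rho(S,T_1)$. Since $\mathbf1\in\mathcal A$, adding or deleting at most $\rho_1$ attributes turns $T_1$ into a set $T_0$ of size $s$. Let $j=\lceil\log_2k\rceil$, so that $2j\le3\ell$. Every $T$ of size $s$ with $|T\triangle T_0|\le2j$ satisfies
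$$\rho(S,T)\le2\rho_1+3\ell,\qquad c(S)-c(T)>C(\rho_1+\ell)-\rho_1-3\ell.$$
As $C\ge18\Lambda+7$, every such $T$ satisfies (9).

In particular, $S$ is not such a set. So both $T_0$ and its complement have more than $j$ elements. Choose $j$ disjoint swaps between them. Applying any subset of these swaps to $T_0$ gives $2^j\ge k$ subspaces that dominate $S$, a contradiction. □

### 4.2 A monotonic regret bound

This subsection applies to any $c$, $\mathcal A$, $C$ and $\ell$ with $\ell\ge\ln(2|\mathcal A|)$. The choice (8) meets this condition.

Fix an integer $r\ge1$ and put $\tau=C/\sqrt r$. A *price vector* has the form
$$u=\frac Cr\,(\pm a^1\pm\dots\pm a^r),\qquad a^1,\dots,a^r\in\mathcal A.$$
We index price vectors by their signs and positions in the list $\mathcal A$, so there are at most $e^{r\ell}$ of them. Define the *root* $S_u$, the *regret* $R_u(S)$ and the *ambiguity* $W_u$ by
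$$S_u=\{i:c_i<u_i\},\qquad R_u(S)=\sum_{i\in S\triangle S_u}|c_i-u_i|,\qquad W_u=\sum_{i=1}^de^{-|c_i-u_i|/\tau}.$$
The ambiguity is a soft count of the attributes whose cost is within $\tau$ of their price.

**Theorem 2** (Regret bound) *For every stable $S$, some price vector $u$ satisfies*
$$R_u(S)\le\tau\,(4r\ell+14W_u). \tag{10}$$

*Proof* Let $\varepsilon_i=1$ for $i\in S$ and $\varepsilon_i=-1$ otherwise. With $x_+=\max\{x,0\}$, we have $R_u(S)=\sum_i(\varepsilon_i(c_i-u_i))_+$. We first find good prices in the convex hull $P$ of $\{\pm Ca:a\in\mathcal A\}$, and then sample from them.

Fix $z\in[0,1]^d$. Let the $\zeta_i$ be independent Bernoulli variables with means $z_i$, and let $T=S\triangle\{i:\zeta_i=1\}$. Then $a(S)-a(T)=\sum_i\varepsilon_ia_i\zeta_i$ for every vector $a$. For $a\in\pm\mathcal A$, put $Y_a=\sum_i\varepsilon_ia_i(\zeta_i-z_i)$. The inequality $e^x-1-x\le x^2$ for $|x|\le1$ gives
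$$\mathbb Ee^{Y_a/\sqrt r}\le\exp\Big(\frac1r\sum_iz_i\Big).$$
Summing over $a$ and applying Jensen's inequality, we obtain
$$C\,\mathbb E\max_{a}Y_a\le\tau r\ell+\tau\sum_iz_i.$$

Now take expectations in the stability inequality for $T$. Since $C\ell\le\tau r\ell$,
$$\sum_i\varepsilon_ic_iz_i\le\max_{\bar u\in P}\sum_i\varepsilon_i\bar u_iz_i+\tau\sum_iz_i+2\tau r\ell.$$
This holds for every $z\in[0,1]^d$. By the minimax theorem, a single $\bar u\in P$ works for all $z$. Put $t_i=\varepsilon_i(c_i-\bar u_i)/\tau$. Taking $z$ to be the indicator of $\{i:t_i>1\}$ gives
$$\sum_i(t_i-1)_+\le2r\ell. \tag{11}$$

Write $\bar u$ as the mean of a distribution on the vectors $\pm Ca$, and let $u$ be the average of $r$ independent samples. Then $u$ is a price vector. The variable $Z_i=\varepsilon_i(\bar u_i-u_i)/\tau$ has mean zero and variance at most $1$. Hoeffding's lemma also gives $\mathbb Ee^{Z_i}\le e^{1/2}$. We claim that, for all real $t$,
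$$\mathbb E(t+Z_i)_+\le2(t-1)_++5e^{-|t|}. \tag{12}$$
For $t\le0$, this follows from $x_+\le e^{x-1}$. For $t>0$, the left side is at most $t+1/2$. It then suffices to note that $(t+\frac12)e^t<5$ on $[0,1]$ and $(\frac52-t)e^t<5$ on $[1,\infty)$.

By Jensen's inequality, $\mathbb Ee^{-|t_i+Z_i|}\ge e^{-|t_i|-1}$. Since $t_i+Z_i=\varepsilon_i(c_i-u_i)/\tau$, summing (12) and using (11) yields
$$\mathbb E\,R_u(S)/\tau\le4r\ell+5e\,\mathbb EW_u.$$
As $5e<14$, some outcome $u$ satisfies (10). □

The regret is monotonic in $S\triangle S_u$. For each $u$, we therefore search the set enumeration tree of *changes to the root* $S_u$.

**Pruning Rule 1** *If $S$ violates (10), then $S$ and all its descendants in the tree rooted at $S_u$ can be pruned.*

Let $\mathcal L_u$ be the family of sets that satisfy (10). Depth-first search lists it in time $d^{O(1)}|\mathcal L_u|$.

### 4.3 The algorithm and its running time

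If $K=d$, we use exhaustive search. Otherwise $\ell\le K<d$, and we run Algorithm 1 with $r=\lceil(\phi d/\ell)^{4/5}\rceil$.

---
**Algorithm 1** PriceMiner$(q,O_+,O_-,\delta,k,\nu,r)$

**Input:** query, two classes, likelihood threshold, number of answers, variance bound, sample size

**Output:** the top-$k$ contrast subspaces

1. Evaluate every subspace of dimensionality less than $\ell$.
2. Form $\mathcal A$ and $C$ by (8).
3. For each $o\in O_+$ and each price vector $u$:
   - set $c=w_o$, and compute $S_u$ and $W_u$;
   - list $\mathcal L_u$ by depth-first search with Pruning Rule 1;
   - evaluate each non-empty set listed.
4. Return the $k$ distinct evaluated subspaces of largest contrast among those with $L_S^+\ge\delta$, or all of them if there are fewer.
---

**Lemma 3** *Suppose that, for each index of a price vector, the $d$ variables $c_i-u_i$ are independent and satisfy $\Pr(|c_i-u_i|\le t)\le\psi\sqrt t$ for all $t>0$. Then*
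$$\mathbb E\sum_u|\mathcal L_u|\le\exp\!\big(5r\ell+e^{15}\psi\sqrt C\,d\,r^{-1/4}\big).$$

*Proof* Let $X_i=e^{-|c_i-u_i|/\tau}\in[0,1]$. By (10),
$$|\mathcal L_u|\le e^{4r\ell+14W_u}\sum_{S\subseteq D}e^{-R_u(S)/\tau}=e^{4r\ell+14W_u}\prod_i(1+X_i)\le e^{4r\ell+15W_u}.$$
Moreover,
$$\mathbb EX_i=\int_0^\infty e^{-x}\Pr(|c_i-u_i|\le\tau x)\,dx\le\psi\sqrt\tau.$$
Since $e^{15X_i}\le1+e^{15}X_i$, independence gives $\mathbb Ee^{15W_u}\le\exp(e^{15}\psi d\sqrt\tau)$. Sum over the at most $e^{r\ell}$ price vectors. □

We verify the hypothesis with an elementary fact. If $X$ has density at most $\phi$ and $p$ is a quadratic with leading coefficient $\lambda\ne0$, then
$$\Pr(|p(X)|\le t)\le\phi\sqrt{8t/|\lambda|}. \tag{13}$$
Indeed, after completing the square, the event confines $(X-x_0)^2$ to an interval of length $2t/|\lambda|$.

**Theorem 3** (Upper bound) *Fix $\nu\in(0,1]$.*

1. *On every $\nu$-regular input, the method returns the exact top-$k$ contrast subspaces. The evaluated subspaces include the top-$k$ answers of every dimensionality, for every $\delta$.*
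2. *For any fixed $q$ and $O_-$, and any $\phi$-smooth $O_+$, its expected running time is $(knd)^{O(1)}2^{O(K)}$.*

*Proof* We may assume $K<d$. Any answer described in part 1 is dominated by fewer than $k$ subspaces. If its dimensionality is below $\ell$, Step 1 evaluates it. Otherwise, Step 3 does, by Lemma 2 and Theorem 2.

For part 2, Step 1 evaluates at most $(ed/\ell)^\ell=2^{O(K)}$ subspaces. For Step 3, fix $o\in O_+$ and the index of a price vector. Only $v_+$ is random in $\mathcal A$, so
$$c_i-u_i=(q_i-o_i)^2-\lambda v_{+,i}-b_i$$
for fixed numbers $\lambda$ and $b_i$. These variables are independent over $i$.

Take another object $o'\in O_+$, and put $\lambda'=\lambda(|O_+|-1)/|O_+|^2$. The coefficient of $o_i^2$ in $c_i-u_i$ is $1-\lambda'$, and that of $(o'_i)^2$ is $-\lambda'$. One of them has absolute value at least $1/2$. Conditioning on all other entries and applying (13) gives $\psi=4\phi$.

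By Lemma 3, the expected number of sets listed is at most
$$n\exp\!\big(5r\ell+O(\phi d\,r^{-1/4})\big).$$
Our choice of $r$ gives $r\ell\le2K$ and $\phi d\,r^{-1/4}\le K$. Each set is processed in polynomial time. □

By conditioning, part 2 also covers a random query and second class that are independent of $O_+$. Correctness holds for every $r$, so a wrong estimate of $\phi$ affects only the running time.

## 5 Extension to outlying aspects

Outlying aspect mining [9] compares a query $q$ with a single set $O$ of $n\ge2$ objects. Given bandwidths $h_1,\dots,h_d$, let
$$\chi_S(x,x')=\exp\Big(-\sum_{i\in S}\frac{(x_i-x_i')^2}{2h_i^2}\Big).$$
The density of $x$ in $S$ is proportional to $\sum_{x'\in O\cup\{q\}}\chi_S(x,x')$. The *rank* of $q$ is one plus the number of objects of smaller density. An *outlying aspect* is a minimal subspace of smallest rank. Here, noise in the query alone suffices.

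**Theorem 4** *Fix $\nu\in(0,1]$. Let $O\subset[0,1]^d$ be arbitrary, and let the bandwidths be fixed before $q$ is drawn, with $\min_ih_i^2\ge\nu\max_ih_i^2$. For a $\phi$-smooth query, a subspace of smallest rank in each dimensionality can be found in expected time $(nd)^{O(1)}2^{O(K)}$, where $k=1$. In particular, one outlying aspect can be found in this time.*

*Proof* Again assume $K<d$. Let $h=\min_ih_i$, $\lambda_i=h^2/h_i^2\in[\nu,1]$ and $c_i=-\lambda_iq_i^2$. Let $\mathcal A$ consist of $\mathbf1$, the vectors $(\lambda_i(o_i^2-2q_io_i))_i$ for $o\in O$, and the vectors $(\lambda_i(o_i-o_i')^2)_i$ for pairs of objects in $O$. All entries lie in $[-1,1]$, and $\ln(2|\mathcal A|)\le2\ell$.

The terms $1$ and $\chi_S(o,q)$ occur in the densities of both $o$ and $q$. Hence $o$ has smaller density than $q$ exactly when
$$Q_o(S)=2h^2\Big(\ln\sum_{o'\in O\setminus\{o\}}\chi_S(o,o')-\ln\sum_{o'\in O\setminus\{o\}}\chi_S(q,o')\Big)$$
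is negative. The log-sum-exp function is 1-Lipschitz in the maximum norm. Expanding $(q_i-o_i')^2$ therefore gives, for every $o$,
$$Q_o(T)-Q_o(S)\ge c(S)-c(T)-2\rho(S,T).$$

Among the $s$-dimensional subspaces of smallest rank, choose $S$ with least $c(S)$. Every $T$ of size $s$ satisfies $c(S)-c(T)\le2\rho(S,T)$, since otherwise it would have smaller cost and no larger rank. An arbitrary $T$ can be brought to size $s$ by changing at most $\rho(S,T)$ attributes. This at most doubles $\rho(S,T)$ and changes the cost by at most $\rho(S,T)$. Thus $S$ is stable with $C=5$.

By Theorem 2, with $2\ell$ in place of $\ell$, the set $S$ lies in some $\mathcal L_u$. Each $c_i-u_i$ is a quadratic in $q_i$ alone, with leading coefficient $-\lambda_i$. By (13), Lemma 3 applies with $\psi=\phi\sqrt{8/\nu}$. With the same $r$ as before, the lists have expected total size $2^{O(K)}$. We evaluate the rank in every listed subspace. Among those of smallest rank, one of least dimensionality is an outlying aspect. □

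## 6 Conclusions

We showed that non-monotonic kernel scores do not force exhaustive search on noisy data. For bounded, regular inputs with a smooth target class, exact contrast subspace mining takes expected time $(knd)^{O(1)}2^{O(K)}$. Under Gap-ETH and in the range of Theorem 1, the dependence of $K$ on the dimensionality, the number of objects and the noise level is optimal up to a constant factor.

Our lower bound uses a fixed query, so a smaller exponent may be possible when the query is noisy as well. We also have no matching lower bound for outlying aspects. Finally, it would be useful to know whether price vectors chosen adaptively give a pruning rule that is effective at practical dimensionalities.

## References

1. Barman S (2015) Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem. In: Proc. of STOC
2. Beier R, Vöcking B (2006) Typical properties of winners and losers in discrete optimization. SIAM J Comput 35(4):855–881
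3. Borst S, Dadush D, Huiberts S, Tiwari S (2021) On the integrality gap of binary integer programs with Gaussian data. In: Proc. of IPCO. arXiv:2012.08346
4. Brunsch T, Röglin H (2015) Improved smoothed analysis of multiobjective optimization. J ACM 62(1)
5. Charikar M, Newman A, Nikolov A (2011) Tight hardness results for minimizing discrepancy. In: Proc. of SODA
6. Dey SS, Dubey Y, Molinaro M (2021) Branch-and-bound solves random binary IPs in polytime. In: Proc. of SODA. arXiv:2007.15192
7. Dinur I (2007) The PCP theorem by gap amplification. J ACM 54(3)
8. Dinur I (2016) Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128
9. Duan L, Tang G, Pei J, Bailey J, Campbell A, Tang C (2015) Mining outlying aspects on numeric data. Data Min Knowl Discov 29(5):1116–1151
10. Duan L, Tang G, Pei J, Bailey J, Dong G, Nguyen V, Campbell A, Tang C (2016) Efficient discovery of contrast subspaces for object explanation and characterization. Knowl Inf Syst 47:99–129
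11. Impagliazzo R, Paturi R, Zane F (2001) Which problems have strongly exponential complexity? J Comput Syst Sci 63(4):512–530
12. Lipton RJ, Markakis E, Mehta A (2003) Playing large games using simple strategies. In: Proc. of ACM EC
13. Manurangsi P, Raghavendra P (2017) A birthday repetition theorem and complexity of approximating dense CSPs. In: Proc. of ICALP
14. Moitra A, O'Donnell R (2012) Pareto optimal solutions for smoothed analysts. SIAM J Comput 41(5):1266–1284
15. Papadimitriou CH, Yannakakis M (1991) Optimization, approximation, and complexity classes. J Comput Syst Sci 43(3):425–440
16. Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique
17. Raghavan P, Thompson CD (1987) Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica 7(4):365–374
18. Samariya D, Ma J, Aryal S (2020) A comprehensive survey on outlying aspect mining methods. arXiv:2005.02637
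19. Silverman BW (1986) Density estimation for statistics and data analysis. Chapman and Hall, London
20. Spielman DA, Teng SH (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J ACM 51(3):385–463
21. Vinh NX, Chan J, Romano S, Bailey J, Leckie C, Ramamohanarao K, Pei J (2016) Discovering outlying aspects in large datasets. Data Min Knowl Discov 30(6):1520–1555
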